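# Tight Regret Bounds for Perturbed Leaders in Linear Bandits on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of Follow-the-Perturbed-Leader (FTPL) for adversarial linear bandits on the $d$-dimensional $\ell_2$ ball. Lévy, Valeau, Akhavan and Rebeschini proved a bound of $\mathcal O(d\sqrt{n\ln n})$ and asked whether any perturbation scheme can do better. Keeping their self-concordant perturbation and changing the loss estimator, we obtain $\sqrt5\,d^{3/4}\sqrt{n\ln n}$. This rate is optimal, logarithm included. For horizons beyond a polynomial in $d$, no perturbation distributions or learning rates chosen before the game improve on it, provided the cumulative loss is estimated to within $n^\gamma$ for some $\gamma<1$. A data-dependent learning rate escapes this lower bound and gives regret $8\sqrt{dn\ln n}$, which is minimax optimal up to logarithmic factors. The matching bounds extend to every $\ell_p$ ball with $1<p\le2$, where the exponent $3/4$ becomes $\frac12+\frac{(p-1)^2}{2p}$.

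## 1. Introduction

In an adversarial linear bandit, a learner repeatedly picks a point of a convex body and observes only the value of an unknown linear loss at that point. Its regret compares its total loss over $n$ rounds with that of the best fixed point. Most algorithms for this problem stabilize the minimizer of an estimated cumulative loss. Follow-the-Regularized-Leader (FTRL) does so with a convex penalty, and Follow-the-Perturbed-Leader (FTPL) with random noise (Kalai and Vempala, 2005). An attraction of FTPL is that the same noise can also provide the exploration.

The $\ell_2$ ball is well understood for regularization methods. SCRiBLe (Abernethy et al., 2012) has regret $\mathcal O(d\sqrt{n\ln n})$, and Bubeck et al. (2012) obtained $\mathcal O(\sqrt{dn\ln n})$ with a dedicated sampling scheme. The latter rate is optimal up to logarithmic factors for long horizons (Jacobsen et al., 2026). It extends to $\ell_p$ balls with $1<p\le2$ (Bubeck et al., 2018), and Mayo (2026) proved a high-probability version for $p=2$.

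The known bounds for perturbation methods are larger by a factor $\sqrt d$. Lévy et al. (2026) introduced self-concordant perturbations, and their algorithm SC-FTPL has regret $\mathcal O(d\sqrt{n\ln n})$ on the hypercube and on the $\ell_2$ ball. This is nearly optimal for the hypercube. For the ball, they left open whether the rate is tight over all perturbation schemes. Wei (2026) later treated general action sets with data-dependent perturbations, and his bound on the ball is again $\widetilde{\mathcal O}(d\sqrt n)$. He also showed that, on a particular planar body, fixed perturbations violate the stability inequality used in FTRL analyses.

We answer the question of Lévy et al. with three results.

1. With the perturbation of SC-FTPL and a new unbiased estimator, the regret on the $\ell_2$ ball is at most $\sqrt5\,d^{3/4}\sqrt{n\ln n}$. On $\ell_p$ balls with $1<p\le2$, a sparse perturbation gives $\mathcal O\big(d^{1/2+(p-1)^2/(2p)}\sqrt{n\ln n}\big)$.
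2. These rates are optimal among FTPL algorithms whose perturbation distributions are chosen in advance and whose estimates track the cumulative loss. The distributions are arbitrary and may vary with time, and the estimators may be biased. This separates such algorithms from FTRL by a power of $d$.
3. With a heavier-tailed perturbation and a learning rate that depends on the norm of the estimate, FTPL has regret at most $8\sqrt{dn\ln n}$ on the $\ell_2$ ball. This improves the previous FTPL bounds by $\sqrt d$ and equals the FTRL rate up to a constant.

The proofs use several earlier ideas. The upper bounds rely on the potential-based view of FTPL (Abernethy et al., 2014; Lévy et al., 2026). Learning only from rare actions far from the leader is an idea of Abernethy and Rakhlin (2009) and Bubeck et al. (2012), and our estimator is a one-point estimator in the style of Flaxman et al. (2005). Exploration along coordinates on $\ell_p$ balls follows Bubeck et al. (2018). In the lower bound, hiding the signal behind noise that every good action must incur goes back to Dani et al. (2008) and Shamir (2015). The new ingredient is a comparison of what a perturbation costs with what it reveals, across logarithmically many scales.

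Section 2 fixes the setting and Section 3 states the results. Section 4 gives the regret decomposition, Section 5 studies the estimator, and Section 6 presents the analysis. Section 7 lists open problems. The longer proofs are in the appendices.

## 2. Problem Setting

Throughout, $d\ge2$, $n\ge3$, $p\in(1,2]$ and $q=p/(p-1)$. The action set $K$ is the unit $\ell_p$ ball of $\mathbb R^d$. **A norm without subscript is the $\ell_q$ norm**, so it is Euclidean when $p=2$.

Loss vectors $y_1,\dots,y_n$ with $\|y_t\|\le1$ are fixed before the game. In round $t$, the learner plays $a_t\in K$ and observes $\langle y_t,a_t\rangle$. With $Y_t=\sum_{s\le t}y_s$, the regret is
$$R_n=\mathbb E\sum_{t=1}^n\langle y_t,a_t\rangle-\min_{u\in K}\langle Y_n,u\rangle=\mathbb E\sum_{t=1}^n\langle y_t,a_t\rangle+\|Y_n\|.$$

The support function of $K$ is $\phi(z)=\|z\|$. Let $\psi(x)=\operatorname{sgn}(x)|x|^{q-1}$, applied coordinatewise to vectors. For $z\neq0$, the unique maximizer of $\langle\cdot,z\rangle$ on $K$ is $\nabla\phi(z)=\psi(z)/\|z\|^{q-1}$. Since $\psi'$ is even and nondecreasing on $\mathbb R_+$,
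$$\psi(x+b)-\psi(x)\ge2(b/2)^{q-1}\qquad(x\in\mathbb R,\ b\ge0).\tag{1}$$
We set
$$\kappa=d^{(p-1)^2/p},\qquad\text{so that}\qquad\kappa^{q-1}=d^{1/q}\quad\text{and}\quad1\le\kappa\le d^{1/q}\le\sqrt d.$$
For $p=2$, $\kappa=\sqrt d$.

We write $\mathbb E_{t-1}$ for the expectation given the first $t-1$ rounds, and $B_\Phi(x',x)=\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle$ for the Bregman divergence. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

## 3. Main Results

**The algorithm on the $\ell_2$ ball.** Let $N\sim\mathcal N(0,I_d)$, $Z\sim\chi_{d+1}$ and $U\sim\mathcal U(0,1)$ be independent. For $\beta\ge1$, we use the perturbation $\xi=N/(ZU^\beta)$. When $\beta=1$, this is exactly the 1-self-concordant perturbation of Lévy et al. (2026).

> **Algorithm 1: FTPL with tail estimation**
>
> **Require:** $\eta>0$ and $\beta\ge1$. Set $\hat Y_0=0$. For $t=1,\dots,n$:
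>
> 1. Let $\theta_t=-\eta\hat Y_{t-1}$, $r_t=\|\theta_t\|$, $M_t=\max(1,r_t)$ and $\tau_t=d^{-1/(2\beta)}/M_t$.
> 2. Draw a fresh copy $(N_t,Z_t,U_t)$ and set $\xi_t=N_t/(Z_tU_t^\beta)$.
> 3. Let $z_t=r_t^{\beta-1}\theta_t+\xi_t$ and play $a_t=\arg\max_{a\in K}\langle a,z_t\rangle$.
> 4. Observe $\langle y_t,a_t\rangle$ and set $\hat Y_t=\hat Y_{t-1}+\hat y_t$, where
> $$\hat y_t=\frac{\mathbf 1\{U_t\le\tau_t\}}{\tau_t}\,Z_tU_t^\beta\,\|z_t\|\,\langle y_t,a_t\rangle\,N_t.$$

Line 3 is the FTPL rule with learning rate $\eta r_t^{\beta-1}$, with the convention $0^0=1$. For $\beta=1$ the learning rate is constant, and the algorithm differs from SC-FTPL only in line 4. A round takes $\mathcal O(d)$ operations and needs no numerical integration.

**Theorem 1 (Regret with the Self-Concordant Perturbation).** *On the $\ell_2$ ball, Algorithm 1 with $\beta=1$ and $\eta=d^{-3/4}\sqrt{\frac{4\ln n}{5n}}$ satisfies*
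$$R_n\le\sqrt5\,d^{3/4}\sqrt{n\ln n}.$$

For comparison, Lévy et al. prove $R_n\le\sqrt5\,d\sqrt{n\ln n}+2+C\ln^3(n)/d^2$ when $n/\ln n\ge\max(2d^2,64)$. Theorem 1 gains a factor $d^{1/4}$ and removes both the additive terms and this condition.

**Theorem 2 (Regret with a Data-Dependent Learning Rate).** *On the $\ell_2$ ball, Algorithm 1 with $\beta=3\ln d$ and $\eta=\sqrt{\frac{\ln n}{2dn}}$ satisfies*
$$R_n\le8\sqrt{dn\ln n}.$$

**Theorem 3 (Regret on $\ell_p$ Balls).** *For $p\in(1,2]$, Algorithm 2 of Section 6.2, which uses a fixed perturbation distribution and the constant learning rate $\eta=\sqrt{\frac{\ln n}{d\kappa n}}$, satisfies*
$$R_n\le C\sqrt{d\kappa\,n\ln n}.$$

**Optimality.** The lower bound concerns the following class.

**Definition 4 (Non-Adaptive FTPL).** *A non-adaptive FTPL algorithm is given by distributions $\mathcal D_1,\dots,\mathcal D_n$ on $\mathbb R^d$, chosen before the game, and by estimates $\hat Y_t$, which are arbitrary measurable functions of the observations and random draws up to round $t$. In round $t$, it draws $\xi_t\sim\mathcal D_t$ independently of the past and plays an extreme point*
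$$a_t\in\arg\min_{a\in K}\langle a,\hat Y_{t-1}-\xi_t\rangle.$$
*Its tracking error is $\Delta=\sup_{y_1,\dots,y_n}\mathbb E\max_{0\le t<n}\|\hat Y_t-Y_t\|$.*

Any deterministic schedule of learning rates can be absorbed into the $\mathcal D_t$. The trivial estimate $\hat Y_t=0$ has $\Delta\le n$, so $\Delta\le n^\gamma$ is a mild requirement. Appendix D shows that SC-FTPL and the algorithms of Theorems 1 and 3 all have $\Delta\le Cd^3n^{3/4}\sqrt{\ln n}$.

**Theorem 5 (Lower Bound for Every Perturbation).** *For each $p\in(1,2]$ there are $c,C>0$ with the following property. If a non-adaptive FTPL algorithm on the $\ell_p$ ball has tracking error $\Delta$ and*
$$\Lambda:=\frac{n}{d\,\max(\Delta,\,d\sqrt n)}\ge C,$$
*then some loss sequence forces $R_n\ge c\sqrt{d\kappa\,n\ln\Lambda}$.*

**Corollary 6 (Optimal Rate).** *Fix $p\in(1,2]$ and $\gamma\in(3/4,1)$. For all $n$ larger than a polynomial in $d$, the smallest worst-case regret of a non-adaptive FTPL algorithm with $\Delta\le n^\gamma$ is*
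$$\Theta\Big(d^{\frac12+\frac{(p-1)^2}{2p}}\sqrt{n\ln n}\Big).$$
*The polynomial and the constants depend only on $p$ and $\gamma$. On the $\ell_2$ ball, the rate is $\Theta(d^{3/4}\sqrt{n\ln n})$.*

Some assumption on the estimates is necessary. The algorithm of Theorem 2 fits Definition 4 if one calls $r_t^{\beta-1}\hat Y_{t-1}$ its estimate, and it has smaller regret for large $d$.

## 4. Gradient-Based Prediction with Unbounded Estimators

We use the following form of the standard decomposition for gradient-based prediction (Abernethy et al., 2014; Lévy et al., 2026).

**Lemma 7.** *Let $\Phi$ be convex and differentiable, with bounded gradient and $\Phi(0)=0$. Let $\theta_t=-\eta\sum_{s<t}\hat y_s$, where the $\hat y_s$ are integrable. If $\mathbb E_{t-1}a_t=\nabla\Phi(\theta_t)$ and $\mathbb E_{t-1}\hat y_t=y_t$ for all $t$, then*
$$\eta R_n\le\sup_{\|\theta\|\le\eta n}\big(\|\theta\|-\Phi(\theta)\big)+\sum_{t=1}^n\mathbb E\,B_\Phi(\theta_{t+1},\theta_t).$$

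*Proof.* By definition, $\eta\langle\nabla\Phi(\theta_t),\hat y_t\rangle=\Phi(\theta_t)-\Phi(\theta_{t+1})+B_\Phi(\theta_{t+1},\theta_t)$. The left side has expectation $\eta\,\mathbb E\langle y_t,a_t\rangle$. Sum over $t$, add $\eta\|Y_n\|$, and apply Jensen's inequality $\mathbb E\Phi(\theta_{n+1})\ge\Phi(-\eta Y_n)$. ∎

We will bound $B_\Phi$ for steps of any size. This makes the stopping-time argument of Lévy et al. unnecessary.

## 5. From Least-Squares Estimation to Tail Estimation

We begin with an informal explanation, for $p=2$ and $\beta=1$. When $r_t$ is large, the perturbation has norm comparable to $r_t$ with probability about $1/r_t$. The least-squares estimator of SC-FTPL relies on such rounds. Their actions are still well correlated with the leader. The component of $y_t$ along the leader therefore enters the observation with constant weight, while the orthogonal component has weight about $d^{-1/2}$. This imbalance inflates the variance by a factor $d$.

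The two weights become comparable once $\|\xi_t\|\gtrsim\sqrt d\,r_t$. Because the tail is heavy, these rounds are only $\sqrt d$ times rarer. Using them alone reduces the variance by a factor $\sqrt d$.

**Proposition 8.** *The estimator of Algorithm 1 satisfies*
$$\mathbb E_{t-1}\hat y_t=y_t\qquad\text{and}\qquad\mathbb E_{t-1}\|\hat y_t\|^2\le\tfrac52\,d^{1+1/(2\beta)}M_t.$$

*Proof.* Drop the index $t$. Since $\|z\|a=z$,
$$\hat y=\frac{\mathbf 1\{U\le\tau\}}{\tau}\Big(ZU^\beta r^{\beta-1}\langle y,\theta\rangle+\langle y,N\rangle\Big)N.$$
Unbiasedness follows from $\mathbb EN=0$ and $\mathbb ENN^\top=I_d$.

In the second moment, the cross term is odd in $N$ and vanishes. We have $\mathbb EZ^2=d+1$, $\mathbb E[\langle y,N\rangle^2\|N\|^2]=(d+2)\|y\|^2$ and $\mathbb E[U^{2\beta}\mathbf 1\{U\le\tau\}]\le\tau^{2\beta+1}/3$. As $(\tau r)^{2\beta}\le1/d$ and $d\ge2$,
$$\mathbb E_{t-1}\|\hat y\|^2\le\frac1\tau\Big(\frac{d(d+1)}3(\tau r)^{2\beta}+d+2\Big)\le\frac{4d+7}{3\tau}\le\frac{5d}{2\tau}.\qquad∎$$

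By induction on $t$, the estimators are square integrable.

## 6. Analysis of FTPL on $\ell_2$ and $\ell_p$ Balls

### 6.1 $\ell_2$ Ball Case

**Proposition 9.** *For each $\beta\ge1$, there is a convex differentiable $\Phi$ with $\Phi(0)=0$ and $\|\nabla\Phi\|\le1$ such that Algorithm 1 satisfies $\mathbb E_{t-1}a_t=\nabla\Phi(\theta_t)$. For all $\theta,w\in\mathbb R^d$, writing $r=\|\theta\|$ and $M=\max(1,r)$:*

1. *if $\beta=1$, then $r-\Phi(\theta)\le\ln(1+2r)$ and $B_\Phi(\theta+w,\theta)\le\|w\|^2/(2M)$;*
2. *for any $\beta\ge1$, $r-\Phi(\theta)\le1+\frac32\ln M$ and $B_\Phi(\theta+w,\theta)\le2\|w\|^2/M$.*

The proof is in Appendix A. The factor $1/M$ cancels the factor $M_t$ of Proposition 8, and the first two theorems follow.

*Proof of Theorem 1.* Lemma 7 and Propositions 8 and 9 give
$$R_n\le\frac{\ln(1+2\eta n)}\eta+\frac54\,\eta\,d^{3/2}n.$$
Since $d\ge2$ and $\ln(n)/n\le1/e$, we have $\eta\le1/3$. Hence $1+2\eta n\le n$ for $n\ge3$, and each term is at most $\frac{\sqrt5}2d^{3/4}\sqrt{n\ln n}$. ∎

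*Proof of Theorem 2.* Here $d^{1/(2\beta)}=e^{1/6}$, $\eta\le1$ and $1+\frac32\ln n\le\frac52\ln n$. Therefore
$$R_n\le\frac{5\ln n}{2\eta}+5e^{1/6}\eta dn=\frac5{\sqrt2}\,(1+e^{1/6})\sqrt{dn\ln n}\le8\sqrt{dn\ln n}.\qquad∎$$

### 6.2 $\ell_p$ Ball Case

When $q>2$, the map $\psi$ amplifies large coordinates. A large sparse perturbation then suppresses the contribution of the leader faster than it does in the Euclidean case. Indices below are taken modulo $d$.

> **Algorithm 2: FTPL with sparse perturbations**
>
> **Require:** $\eta>0$. Set $\hat Y_0=0$. For $t=1,\dots,n$:
>
> 1. Let $\theta_t=-\eta\hat Y_{t-1}$, $M_t=\max(1,\|\theta_t\|)$ and $\tau_t=1/(\kappa M_t)$.
> 2. Draw $I\in\{1,\dots,d\}$, $s\in\{-1,1\}$, $V\in[-1,1]$ and $U\in(0,1)$ uniformly and independently. Set $\xi_t=(s\,e_I+Ve_{I+1})/U$.
> 3. Let $z_t=\theta_t+\xi_t$ and play $a_t=\arg\max_{a\in K}\langle a,z_t\rangle$.
> 4. Observe $\langle y_t,a_t\rangle$ and set $\hat Y_t=\hat Y_{t-1}+\hat y_t$, where
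> $$\hat y_t=\frac{\mathbf 1\{U\le\tau_t\}}{\tau_t}\cdot\frac{2d\,s\,\|z_t\|^{q-1}\langle y_t,a_t\rangle}{\psi(\theta_{t,I}+1/U)-\psi(\theta_{t,I}-1/U)}\;e_I.$$

Let $\Phi(\theta)=\mathbb E\big[\|\theta+\xi\|-\|\xi\|\big]$, with $\xi$ as in line 2. This function is finite and convex, and $\Phi(0)=0$. Since $\xi$ has no atoms, dominated convergence gives $\nabla\Phi(\theta)=\mathbb E\nabla\phi(\theta+\xi)$. In particular, $\mathbb E_{t-1}a_t=\nabla\Phi(\theta_t)$.

**Proposition 10.** *Algorithm 2 satisfies $\mathbb E_{t-1}\hat y_t=y_t$ and $\mathbb E_{t-1}\|\hat y_t\|_2^2\le Cd^3M_t$. If $\eta d\kappa\le1$, it also satisfies*
$$\mathbb E_{t-1}B_\Phi(\theta_{t+1},\theta_t)\le C\eta^2d\kappa.$$

The proof is in Appendix B.

*Proof of Theorem 3.* If $\eta d\kappa>1$, then $R_n\le2n\le2\eta d\kappa n$, which is the claim. Assume now that $\eta d\kappa\le1$. For $\|\theta\|\le n$, the triangle inequality gives
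$$\|\theta\|-\Phi(\theta)\le2\,\mathbb E\min(\|\theta\|,\|\xi\|)\le2\,\mathbb E\min(n,2/U)\le C\ln n.$$
Lemma 7 and Proposition 10 yield $R_n\le C\ln(n)/\eta+C\eta d\kappa n$. ∎

### 6.3 Lower Bound

*Proof sketch of Theorem 5.* Take $p=2$, and let $\rho$ be the worst-case regret. We split the game into about $k\asymp\ln\Lambda$ epochs of length $m\asymp n/k$. During each epoch, the norm $L$ of the cumulative loss doubles. The mean loss has a small hidden component orthogonal to the leader, and strong noise is added along the leader.

Apart from information that the learner pays for directly in regret, a round reveals Fisher information of order $\min(d,\|\xi_t\|^2/L^2)$ about the hidden component. The most useful perturbations thus have norm about $\sqrt d\,L$.

Such perturbations must be rare, because the same distributions are also used against a loss sequence that is $\sqrt d$ times larger. On that sequence, each of them costs $\sqrt d$ times more. Unless $\rho\gtrsim k\,d^{3/4}\sqrt m$, this leaves too little information to find the hidden components. In that case a typical epoch costs $d^{3/4}\sqrt m$ anyway. Hence $\rho\gtrsim d^{3/4}\sqrt{nk}$. Appendix C gives the complete proof for all $p\in(1,2]$. ∎

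## 7. Future Directions

Corollary 6 concerns horizons beyond a polynomial in $d$, whose degree we have not optimized. The optimal rate at shorter horizons remains to be found. Our upper bounds hold in expectation against an oblivious adversary, and it is natural to ask whether the methods of Mayo (2026) give high-probability versions. Finally, Theorem 2 shows that one data-dependent scalar closes the gap between FTPL and FTRL on the $\ell_2$ ball, whereas Wei (2026) adapts a full matrix. It would be useful to know for which bodies a scalar suffices.

## Appendix A. Proof of Proposition 9

**Step 1: The potential.** Lévy et al. (2026) compute the mean direction of a multivariate $t$-distribution with $d+1$ degrees of freedom. After rescaling, their identity reads
$$\mathbb E\,\frac{w+N/Z}{\|w+N/Z\|}=\frac w{\sqrt{1+\|w\|^2}}\qquad(w\in\mathbb R^d).$$
Apply it conditionally on $U$, with $w=U^\beta r^{\beta-1}\theta$. The mean action at $\theta\ne0$ is then $\bar f(r)\theta/r$, where
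$$f(v)=\frac{v^\beta}{\sqrt{1+v^{2\beta}}},\qquad\bar f(r)=\frac1r\int_0^rf(v)\,dv.$$
At $\theta=0$ the mean action is $0$. The function $\bar f$ is nondecreasing, tends to $0$ at $0$, and satisfies $0\le\bar f\le f\le1$. So $\Phi(\theta)=\int_0^{\|\theta\|}\bar f$ is convex and continuously differentiable, and its gradient is the mean action. Also, $r-\Phi(\theta)=\int_0^r(1-\bar f)$.

**Step 2: The case $\beta=1$.** Here $\bar f(v)=v/(1+\sqrt{1+v^2})$, so
$$1-\bar f(v)=\frac2{1+v+\sqrt{1+v^2}}\le\frac2{1+2v}.$$
Integrating gives the first bound.

Next, $\Phi(\theta)=F(\|\theta\|^2)$ with $F'(x)=1/(2+2\sqrt{1+x})$, so $F$ is concave. Hence
$$\Phi(\theta+w)\le\Phi(\theta)+F'(r^2)\big(2\langle\theta,w\rangle+\|w\|^2\big).$$
This says that $B_\Phi(\theta+w,\theta)\le F'(r^2)\|w\|^2\le\|w\|^2/(2M)$.

**Step 3: General $\beta$.** We have $1-f(v)\le\min(1,v^{-2\beta}/2)$, so $\int_0^\infty(1-f)\le3/2$. Thus $1-\bar f(v)\le\min(1,3/(2v))$, and integrating gives the first bound.

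Away from the origin, the eigenvalues of $\nabla^2\Phi(\theta)$ are $\bar f(r)/r$ and $\bar f'(r)=(f(r)-\bar f(r))/r$. Both are at most $f(r)/r\le1/M$, because $f(r)\le\min(1,r)$. In particular, $\nabla\Phi$ is Lipschitz.

If $\|w\|\le M$, then $\max(1,\|\theta+sw\|)\ge M-s\|w\|\ge(1-s)M$ for $s\in[0,1]$. Therefore
$$B_\Phi(\theta+w,\theta)=\int_0^1(1-s)\,w^\top\nabla^2\Phi(\theta+sw)\,w\,ds\le\frac{\|w\|^2}M.$$
If $\|w\|>M$, then $\|\nabla\Phi\|\le1$ gives $B_\Phi(\theta+w,\theta)\le2\|w\|\le2\|w\|^2/M$. ∎

## Appendix B. Proof of Proposition 10

Condition on the past, drop the index $t$, and write $\sigma=1/U$.

**Step 1: The estimator.** We have $\|z\|^{q-1}\langle y,a\rangle=\sum_iy_i\psi(z_i)$, and only the term $i=I$ depends on $s$. Averaging $\hat y$ over $s$ therefore gives $\tau^{-1}\mathbf 1\{U\le\tau\}\,d\,y_Ie_I$, whose mean is $y$.

On $\{U\le\tau\}$ we have $\sigma\ge\kappa\|\theta\|$, so $|z_I|,|z_{I+1}|\le2\sigma$. By Hölder's inequality, the other coordinates contribute at most $\|\theta\|^{q-1}\le d^{-1/q}\sigma^{q-1}$ in absolute value to $\sum_iy_i\psi(z_i)$. By (1), the denominator in line 4 is at least $2\sigma^{q-1}$. Consequently,
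$$|\hat y_I|\le\frac d\tau\,b_I,\qquad b_i:=2^{q-1}(|y_i|+|y_{i+1}|)+d^{-1/q}.$$
Note that $\|b\|\le C$ and $\|b\|_2^2\le Cd$. Each event $\{I=i,\,U\le\tau\}$ has probability $\tau/d$, so $\mathbb E\|\hat y\|_2^2\le(d/\tau)\|b\|_2^2\le Cd^3M$.

**Step 2: Divergence of the norm along a coordinate.** Let $x\ne0$ and $h\in\mathbb R$. Concavity of $v\mapsto v^{1/q}$ and Taylor's formula give
$$B_\phi(x+he_i,x)\le\frac{|x_i+h|^q-|x_i|^q-q\psi(x_i)h}{q\|x\|^{q-1}}\le C\,\frac{|x_i|^{q-2}h^2+|h|^q}{\|x\|^{q-1}}.\tag{2}$$
We also have $B_\phi(x+he_i,x)\le2|h|$. Using (2) when $|h|\le\|x\|$ and this last bound otherwise,
$$B_\phi(x+he_i,x)\le Ch^2/\|x\|.\tag{3}$$

**Step 3: Averaging over the update.** Let $\xi'$ be an independent copy of $\xi$ and $x=\theta+\xi'$. Then
$$B_\Phi(\theta-\eta\hat y,\theta)=\mathbb E_{\xi'}B_\phi(x-\eta\hat y,x).$$
Put $\mu=\eta d\kappa\le1$. On $\{I=i,\,U\le\tau\}$, an event of probability $\eta/(\mu M)$, the update is $he_i$ with $|h|\le\mu Mb_i$. Outside these events it is zero.

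If $\|x\|\ge M/4$, we use (2) and Hölder's inequality $\sum_i|x_i|^{q-2}b_i^2\le\|x\|^{q-2}\|b\|^2$:
$$\mathbb E_{\hat y}B_\phi(x-\eta\hat y,x)\le\frac{C\eta}{\mu M}\Big(\frac{\mu^2M^2}{\|x\|}+\frac{\mu^qM^q}{\|x\|^{q-1}}\Big)\le C\eta\mu.$$
If $\|x\|<M/4$, then (3) bounds the same quantity by $C\eta\mu\,dM/\|x\|$. Since $\eta\mu=\eta^2d\kappa$ and $M\ge1$, it remains to prove
$$\mathbb E\big[\|x\|^{-1}\mathbf 1\{\|x\|<M/4\}\big]\le\frac{64}{dM^2}.\tag{4}$$

**Step 4: Proof of (4).** Suppose that $\|x\|<M/4$, and let $i$ be the index drawn for $\xi'$. Since $\|\xi'\|\ge1$, we must have $\|\theta\|\ge3M/4$. Hence $\|x\|<\|\theta\|/3$ and $\|\xi'\|\ge M/2$.

The vectors $x$ and $\theta$ agree outside $\{i,i+1\}$, so $|\theta_i|^q+|\theta_{i+1}|^q>\frac89\|\theta\|^q$. The left sides sum to $2\|\theta\|^q$ over $i$. So at most two indices are possible, and their total probability is at most $2/d$.

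Given the index, $(\xi'_i,\xi'_{i+1})$ has density $1/(4|\xi'_i|^3)$ on its support. On our event $|\xi'_i|\ge\|\xi'\|/2\ge M/4$, so this density is at most $16/M^3$. Finally, $\|x\|\ge\max(|x_i|,|x_{i+1}|)$, and the integral of $1/\max(|x_i|,|x_{i+1}|)$ over $[-M/4,M/4]^2$ equals $2M$. Multiplying these three bounds gives (4). ∎

## Appendix C. Proof of Theorem 5

We work with gains: $g_t=-y_t$, $G_t=-Y_t$ and $\theta_t=-\hat Y_{t-1}$. Then $\|a_t\|_p=1$, and $a_t=\nabla\phi(\theta_t+\xi_t)$ whenever $\theta_t+\xi_t\ne0$. Let $\rho\in[0,2n]$ be the worst-case regret of the algorithm.

Let $\alpha\in(0,1/200]$ be a sufficiently small constant depending only on $p$. **The constants $c,C$ in this appendix do not depend on $\alpha$.** Assume that $\Lambda\ge(32/\alpha)^2$, and set
$$k=\Big\lfloor\log_4\frac{\alpha\Lambda}8\Big\rfloor,\qquad m=\Big\lfloor\frac n{k+1}\Big\rfloor,\qquad\lambda_j=\frac{2^{j-1}}\alpha\max(\Delta,d\sqrt n),\qquad L_j=d^{1/q}\lambda_j.$$
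Then $k\ge\frac13\ln\Lambda$ and $m\ge\frac n{2(k+1)}\ge n2^{-k-1}$. Since $\kappa d^{1/q}\le d$,
$$\kappa L_k\le\frac{2^{k-1}n}{\alpha\Lambda}\le n2^{-k-4}\le\frac m8.\tag{5}$$
For $0\le j\le k$, epoch $j$ is $T_j=\{jm+1,\dots,(j+1)m\}$. All gains after epoch $k$ are zero.

**Proof outline.** Step 1 bounds the tails of the perturbations in terms of $\rho$. Step 2 constructs random gains, and Step 3 describes the local geometry. Step 4 bounds the learner's advantage by a Fisher information, which Step 5 bounds by the tails. Step 6 combines these estimates.

**Step 1: Large perturbations are rare.** Fix $s\in[1/16,\kappa]$ and $b\in\{-1,1\}$. Consider the gains $g_t=b\,\frac{sL_j}{12m}\,e_1$ for $t\in T_j$, $1\le j\le k$, and $g_t=0$ otherwise. They are admissible by (5). The regret against them is
$$\sum_{j=1}^k\sum_{t\in T_j}\frac{sL_j}{12m}\,\mathbb E[1-b\,a_{t,1}],$$
where $1-b\,a_{t,1}\ge0$.

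For $t\in T_j$ we have $\|G_{t-1}\|\le sL_j/6$ and $2\Delta\le2\alpha L_j\le sL_j/6$. By Markov's inequality, the event $\{\|\theta_t\|\le sL_j/3\}$ has probability at least $1/2$. This event is independent of $\xi_t$. Suppose that it holds, that $\|\xi_t\|>sL_j$, and that $b\,\xi_{t,1}\le0$. Then
$$b(\theta_t+\xi_t)_1\le sL_j/3\qquad\text{and}\qquad\|\theta_t+\xi_t\|\ge2sL_j/3,$$
so $b\,a_{t,1}\le1/2$. It follows that $\mathbb E[1-b\,a_{t,1}]\ge\frac14\mathbb P(\|\xi_t\|>sL_j,\ b\,\xi_{t,1}\le0)$. Adding the regrets for the two signs gives
$$\sum_{j=1}^k\frac{L_j}m\sum_{t\in T_j}\mathbb P(\|\xi_t\|>sL_j)\le\frac{96\rho}s.\tag{6}$$

Define
$$F(\sigma)=\mathbf 1\{\sigma>1/16\}\min(\sigma,\kappa)^{2q-2},\qquad A_j=\frac{L_j}m\sum_{t\in T_j}\mathbb E\,F\big(\|\xi_t\|/L_j\big).$$
The numbers $A_j$ depend only on the distributions $\mathcal D_t$, not on the gains. We have $F(\sigma)\le\sum_s(2s)^{2q-2}\mathbf 1\{\sigma>s\}$, where $s$ ranges over the powers of two in $[1/16,\kappa]$. Since $2q-3\ge1$, summing (6) over these $s$ gives
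$$\sum_{j=1}^kA_j\le C\rho\,\kappa^{2q-3}=C\rho\,\frac{d^{2/q}}\kappa.\tag{7}$$

**Step 2: Random gains.** All variables drawn in this step are independent of the learner's random draws. Let
$$D=\alpha\sqrt{d\kappa m},\qquad h_j=\frac{\lambda_j}m\sqrt{D/L_j}.$$
As $D\le\alpha d\sqrt n\le\alpha^2L_1$,
$$mh_j\le\alpha\,2^{-(j-1)/2}\lambda_j\qquad\text{and}\qquad m^2h_j^2=d^{-2/q}DL_j.\tag{8}$$

Draw $\varepsilon$ uniformly from $\{-1,1\}^d$. Put $S_1=\lambda_1\varepsilon$, and $g_t=S_1/m$ for $t\in T_0$. For $j=1,\dots,k$, define the following objects from $S_j$, omitting $j$ from part of the notation.

- Let $u=S_j/\|S_j\|$ and $x=\psi(u)=\nabla\phi(S_j)$.
- For $1\le l\le\lfloor d/2\rfloor$, let $v_l$ be $x_{2l}e_{2l-1}-x_{2l-1}e_{2l}$ divided by its Euclidean norm. The $v_l$ are orthonormal and orthogonal to $x$.
- Draw $\omega_l$ independently and uniformly from $[-h_j,h_j]$. Set $\delta_j=\sum_l\omega_lv_l$ and $S_{j+1}=2S_j+m\delta_j$.

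Since $\|\delta_j\|_\infty\le h_j$, induction and (8) give $\|S_j/\lambda_j-\varepsilon\|_\infty\le\sum_{i<j}mh_i/(2\lambda_i)\le2\alpha$. So the construction is well defined, and for every coordinate $i$,
$$\tfrac34\lambda_j\le\varepsilon_iS_{j,i}\le\tfrac54\lambda_j,\qquad\tfrac34L_j\le\|S_j\|\le\tfrac54L_j,\qquad\tfrac12d^{-1/q}\le\varepsilon_iu_i\le2d^{-1/q}.\tag{9}$$
Because the $\omega_l$ are symmetric, the law of $(\varepsilon_i\delta_{j,i})_i$ given $\varepsilon$ and $S_j$ depends only on $(|S_{j,i}|)_i$. By induction,
$$(|S_{j,i}|)_{i\le d}\ \text{ is independent of }\ \varepsilon.\tag{10}$$

For $t\in T_j$, set
$$g_t=\frac{S_j}m+\delta_j+\frac14\Big(\zeta_{t,0}\,u+d^{-1/q}\sum_{i=1}^d\zeta_{t,i}\,e_i\Big).$$
The $\zeta_{t,i}$ are fresh independent variables with density $\cos^2(\pi v/2)$ on $[-1,1]$. Extended by zero, this density is $C^1$ on $\mathbb R$, and its Fisher information is $\pi^2$. We call the last term of $g_t$ the noise. By (5), (8) and (9), $\|g_t\|\le2L_j/m+1/2\le1$.

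Define
$$\Gamma_j=\{\theta:\ \lambda_j/4\le\varepsilon_i\theta_i\le3\lambda_j\text{ for all }i\},\qquad\mathcal E=\{\theta_t\in\Gamma_j\text{ for all }1\le j\le k,\ t\in T_j\}.$$
For $t\in T_j$, $G_{t-1}$ is a point of the segment $[S_j,S_{j+1}]$ plus the accumulated noise. By (9), $\theta_t\in\Gamma_j$ whenever $\theta_t$ is within $\lambda_1/2$ of that point in $\ell_\infty$ norm. The accumulated noise is a martingale whose increments have Euclidean norm at most $\sqrt d/2$. By Doob's inequality, its maximal Euclidean norm has expectation at most $\sqrt{dn}$. Markov's inequality then gives
$$\mathbb P(\mathcal E^c)\le\frac{2(\Delta+\sqrt{dn})}{\lambda_1}\le4\alpha.\tag{11}$$

In epoch $j$, write
$$\operatorname{gap}(a)=1-\langle u,a\rangle,\qquad X_j(a)=\langle\delta_j,a\rangle-\frac{\|S_j\|}m\operatorname{gap}(a).$$
The noise of round $t$ is centered given $a_t$ and $u$. So the learner's expected gain in epoch $j\ge1$ is $\mathbb E\|S_j\|+\sum_{t\in T_j}\mathbb EX_j(a_t)$. In epoch $0$ it gains at most $\|S_1\|$. By Jensen's inequality over the noise, $\mathbb E\|G_n\|\ge\mathbb E\|S_{k+1}\|$. Hence
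$$\rho\ge\sum_{j=1}^k\Big(\mathbb E\big[\|S_{j+1}\|-2\|S_j\|\big]-\sum_{t\in T_j}\mathbb EX_j(a_t)\Big).\tag{12}$$
We now fix $j$ and drop it from $S_j,\delta_j,h_j,\lambda_j,L_j$ and $X_j$. Sums over $t$ run over $T_j$.

**Step 3: Local geometry.** Let $b\in\{1,2\}$, and expand $\|\cdot\|^q$ along the segment from $bS$ to $bS+m\delta$. The linear term vanishes because $\langle x,\delta\rangle=0$. Along the segment, every coordinate has modulus in $[\lambda/2,3\lambda]$. So $\|bS+m\delta\|^q-\|bS\|^q$ is within constant factors of $\lambda^{q-2}m^2\|\delta\|_2^2$. Both norms are within constant factors of $L$, so
$$c\,\frac{d^{2/q-1}m^2\|\delta\|_2^2}L\le\|bS+m\delta\|-b\|S\|\le C\,\frac{d^{2/q-1}m^2\|\delta\|_2^2}L.$$
We have $\|\delta\|_2^2\le dh^2$ and $\mathbb E\|\delta\|_2^2\ge dh^2/9$. With (8), there is $c_1>0$ depending only on $p$ such that
$$\mathbb E\big[\|S_{j+1}\|-2\|S\|\big]\ge c_1D,\qquad mX(a)\le\|S+m\delta\|-\|S\|\le CD\quad(a\in K).\tag{13}$$

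Next, let $a\in K$ and $w=a-x$. The function $\|\cdot\|_p^p/p$ has gradient $u$ at $x$, and $\|x\|_p=\langle u,x\rangle=1$. Its Bregman divergence between $a$ and $x$ is therefore at most $\operatorname{gap}(a)$. The second derivative $(p-1)|v|^{p-2}$ of $|v|^p/p$ is nonincreasing in $|v|$. Thus
$$\operatorname{gap}(a)\ge\frac{p-1}2\sum_iw_i^2\,(|x_i|+|w_i|)^{p-2}.$$
Let $w^\flat(a)$ be $w$ with the coordinates of modulus larger than $d^{-1/p}$ set to zero. We have $|x_i|+|w_i|\le3$, and (9) gives $|x_i|\le Cd^{-1/p}$. Each summand above is therefore at least $c\,w_i^2$. It is at least $c\,d^{1-2/q}w_i^2$ when $|w_i|\le d^{-1/p}$, and at least $c\,d^{-1/q}|w_i|$ otherwise. Hence
$$\|w\|_2^2\le C\operatorname{gap}(a),\qquad\|w^\flat(a)\|_2^2\le Cd^{2/q-1}\operatorname{gap}(a),\qquad\|w-w^\flat(a)\|_1\le Cd^{1/q}\operatorname{gap}(a).\tag{14}$$
Now $\langle\delta,a\rangle=\langle\delta,w\rangle$ and $\|\delta\|_\infty\le\alpha d^{-1/q}L/m$. By (9) and (14), for small enough $\alpha$,
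$$X(a)\le\langle\delta,w^\flat(a)\rangle-\frac L{2m}\operatorname{gap}(a).\tag{15}$$

**Step 4: Correlation with the hidden component.** For $t\in T_j$, let $\tilde a_t=a_t$ if $\theta_s\in\Gamma_j$ for all $s\in T_j$ with $s\le t$. Otherwise let $\tilde a_t=x$. Since $X(x)=0$, (11) and (13) give
$$\sum_t\mathbb EX(a_t)\le\sum_t\mathbb EX(\tilde a_t)+C\alpha D.\tag{16}$$

Let $o_t=\langle g_t,\tilde a_t\rangle$. Condition on all of the learner's random draws and on the adversary's draws before epoch $j$. The vector $\omega$ remains uniform on its cube. The action $\tilde a_t$ becomes a function of the earlier $o_s$, $s\in T_j$, and this function does not depend on $\omega$. Given $\omega$, the vector $o=(o_t)_{t\in T_j}$ has density
$$P_\omega(o)=\prod_tf_t\big(o_t-\langle S/m+\delta,\tilde a_t\rangle\big),$$
where $f_t$ is the density of the inner product of the noise with $\tilde a_t$.

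Stam's inequality (Stam, 1959) states that the Fisher information $J$ satisfies $1/J(V+V')\ge1/J(V)+1/J(V')$ for independent $V,V'$. Together with $J(bV)=J(V)/b^2$, it gives
$$J(f_t)\le\frac{16\pi^2}{\langle u,\tilde a_t\rangle^2+d^{-2/q}\|\tilde a_t\|_2^2}.$$

Since $\|\tilde a_t\|_\infty\ge1/d$, each $f_t$ is $C^1$, with $f_t$ and $f_t'$ bounded in terms of $d$ alone. The observations lie in $[-1,1]$, so we may differentiate in $\omega$ under the integral sign. The score $\partial_{\omega_l}\ln P_\omega$ is the sum over $t$ of the martingale differences $-\langle v_l,\tilde a_t\rangle f_t'/f_t$. Its second moment is
$$I_l(\omega)=\sum_t\mathbb E_\omega\big[\langle v_l,\tilde a_t\rangle^2J(f_t)\big].$$

Let $H$ be a bounded function of $o$. The derivative $\partial_{\omega_l}P_\omega$ vanishes wherever $P_\omega$ does. So the Cauchy–Schwarz inequality gives $|\partial_{\omega_l}\mathbb E_\omega H|\le(I_l(\omega)\,\mathbb E_\omega H^2)^{1/2}$. We integrate by parts in $\omega_l$, as in the proof of the van Trees inequality (Gill and Levit, 1995):
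$$\mathbb E[\omega_lH]=\tfrac12\,\mathbb E\big[(h^2-\omega_l^2)\,\partial_{\omega_l}\mathbb E_\omega H\big]\le\tfrac12h^2\sqrt{\mathbb EI_l\cdot\mathbb EH^2}.$$
Take $H=\langle v_l,w^\flat(\tilde a_t)\rangle$, sum over $l$ and $t$, and remove the conditioning, using Cauchy–Schwarz each time. This yields
$$\sum_t\mathbb E\langle\delta,w^\flat(\tilde a_t)\rangle\le Ch^2\sqrt m\,\Big(\sum_t\mathbb E\,\iota(\tilde a_t)\Big)^{1/2}\Big(\sum_t\mathbb E\|w^\flat(\tilde a_t)\|_2^2\Big)^{1/2},\tag{17}$$
where
$$\iota(a)=\frac{\sum_l\langle v_l,a\rangle^2}{\langle u,a\rangle^2+d^{-2/q}\|a\|_2^2}.$$

**Step 5: The information of a perturbed leader.** The numerator of $\iota(a)$ is at most $\|a\|_2^2\le1$. By (14), it is also at most $\|a-x\|_2^2\le C\operatorname{gap}(a)$. In particular, $\iota(x)=0$ and $\iota(a)\le d^{2/q}=\kappa^{2q-2}$.

Let $\sigma_t=\|\xi_t\|/L$ and $\Xi_t=\langle u,\psi(\xi_t)\rangle$. Suppose that $\theta_t\in\Gamma_j$. By (1),
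$$\varepsilon_i\psi(\theta_{t,i}+\xi_{t,i})\ge\varepsilon_i\psi(\xi_{t,i})+2(\lambda/8)^{q-1}.$$
Multiplying by $|u_i|$, summing over $i$ and using (9), we get
$$\langle u,\psi(\theta_t+\xi_t)\rangle\ge\Xi_t+(L/8)^{q-1}.$$
Moreover, $\|\theta_t+\xi_t\|\le(3+\sigma_t)L$. So if $|\Xi_t|\le(L/16)^{q-1}$, then $\theta_t+\xi_t\ne0$ and
$$\langle u,a_t\rangle\ge\big(16(3+\sigma_t)\big)^{1-q}.\tag{18}$$
We distinguish three cases.

- Suppose that $\sigma_t\le1/16$. Hölder's inequality gives $|\Xi_t|\le\|\xi_t\|^{q-1}\le(L/16)^{q-1}$. By (18), $\iota(a_t)\le C\operatorname{gap}(a_t)$.
- Suppose that $\sigma_t>1/16$ and $|\Xi_t|\le(L/16)^{q-1}$. By (18), $\iota(a_t)\le\min(\kappa^{2q-2},C\sigma_t^{2q-2})\le CF(\sigma_t)$.
- Suppose that $\sigma_t>1/16$ and $|\Xi_t|>(L/16)^{q-1}$. Here we only use $\iota(a_t)\le d^{2/q}$.

To bound the probability of the third case, we discard the condition $\theta_t\in\Gamma_j$. The perturbation $\xi_t$ is independent of $u$. By (10), given their moduli, the coordinates of $u$ have independent uniform signs. Using (9) and $\|\psi(\xi_t)\|_2\le\|\psi(\xi_t)\|_p=\|\xi_t\|^{q-1}$,
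$$\mathbb E[\Xi_t^2\mid\xi_t]\le4d^{-2/q}\|\xi_t\|^{2q-2}.$$
By Chebyshev's inequality, given $\xi_t$ the third case has probability at most
$$\mathbf 1\{\sigma_t>1/16\}\min\big(1,Cd^{-2/q}\sigma_t^{2q-2}\big)\le Cd^{-2/q}F(\sigma_t).$$

Altogether, $\mathbb E\,\iota(\tilde a_t)\le C\,\mathbb E\operatorname{gap}(\tilde a_t)+C\,\mathbb EF(\sigma_t)$. Setting $W=\frac Lm\sum_t\mathbb E\operatorname{gap}(\tilde a_t)$, we obtain
$$\sum_t\mathbb E\,\iota(\tilde a_t)\le C\,\frac mL\,(W+A_j).\tag{19}$$

**Step 6: Conclusion.** Insert (14) and (19) into (17), and use (8):
$$\sum_t\mathbb E\langle\delta,w^\flat(\tilde a_t)\rangle\le\nu\sqrt{W(W+A_j)},\qquad\nu:=C\,\frac{h^2m^{3/2}d^{1/q-1/2}}L=C\alpha\sqrt{\kappa\,d^{-2/q}}.$$
The number $\nu$ does not depend on $j$. Since $\kappa\le d^{2/q}$, it is at most $1/4$ for small enough $\alpha$. By (15),
$$\sum_t\mathbb EX(\tilde a_t)\le\nu W+\nu\sqrt{WA_j}-\frac W2\le\nu\sqrt{WA_j}-\frac W4\le\nu^2A_j.$$
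Combining this with (12), (13), (16) and (7) gives
$$\rho\ge k(c_1-C\alpha)D-\nu^2\sum_{j=1}^kA_j\ge k(c_1-C\alpha)D-C\alpha^2\rho.$$
For small enough $\alpha$, this implies $\rho\ge c_1kD/4$. Finally, $m\ge n/(4k)$ and $k\ge\frac13\ln\Lambda$, so
$$\rho\ge\frac{c_1\alpha}8\sqrt{d\kappa\,nk}\ge\frac{c_1\alpha}{8\sqrt3}\sqrt{d\kappa\,n\ln\Lambda}.\qquad∎$$

## Appendix D. Tracking Error and Proof of Corollary 6

The algorithms of Theorems 1 and 3 are non-adaptive, with $\mathcal D_t$ the law of $\xi/\eta$. Their estimators are unbiased, $\eta\le\sqrt{\ln(n)/n}$, and Propositions 8 and 10 give
$$\mathbb E_{t-1}\|\hat y_t\|_2^2\le Cd^3\big(1+\eta\|\hat Y_{t-1}\|\big).$$
The same holds for SC-FTPL on the $\ell_2$ ball, by the bound $\mathbb E_{t-1}\|\hat y_t\|_2^2\le d^2\eta\|\hat Y_{t-1}\|_2+2d^2$ of Lévy et al. (2026).

Let $v^2=\mathbb E\|\hat Y_n-Y_n\|_2^2$, which is finite by induction. The process $\hat Y_t-Y_t$ is a martingale and $\|\cdot\|\le\|\cdot\|_2$, so $\mathbb E\|\hat Y_t\|\le n+v$ for all $t$. Orthogonality of the increments gives
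$$v^2\le Cd^3n\big(1+\eta(n+v)\big)\le Cd^3\sqrt{n\ln n}\,(n+v).$$
Hence $v\le Cd^3n^{3/4}\sqrt{\ln n}$ for every loss sequence. By Doob's inequality, $\Delta\le Cd^3n^{3/4}\sqrt{\ln n}$.

Now fix $\gamma\in(3/4,1)$. Once $n$ exceeds a polynomial in $d$, this bound is at most $n^\gamma$, and Theorem 3 gives the upper bound of Corollary 6. Conversely, any non-adaptive FTPL algorithm with $\Delta\le n^\gamma$ has $\Lambda\ge n^{1-\gamma}/d^2$. Once $n$ exceeds a polynomial in $d$, this is at least $\max(C,n^{(1-\gamma)/2})$, and Theorem 5 gives the lower bound. ∎
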